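# ONLINE k-MEDIAN AND k-MEANS WITH k CENTERS IN EXPECTATION: A TIGHT log log k BOUND FOR KNOWN IID ARRIVALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider online clustering in which each arriving point is either opened as a permanent center or irrevocably assigned to an open one. For stochastic arrivals, recent work obtains an $O(1/\epsilon^2)$-competitive $k$-median algorithm with $(1+\epsilon)k$ centers in expectation, given only the expected optimal cost. We determine the optimal trade-off when $n$ points are drawn iid from a known distribution on a finite metric space and $n$ is known. For both $k$-median and $k$-means, the best competitive ratio is $\Theta(\log\log\min\{k,1/\epsilon\})$. This includes $\epsilon=0$: a ratio of $O(\log\log k)$ is attainable with *at most $k$ centers in expectation*, although no ratio depending only on $k$ is attainable with at most $k$ centers on every run. For $\epsilon>0$, knowledge of the distribution can be replaced, with high probability, by $\tilde O(1/\epsilon^2)$ past input sequences. The expected optimal cost is not an adequate substitute: even together with $n/2$ sample points, it leaves a ratio of $\Omega(\log\min\{k,1/\epsilon\})$.

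## 1 INTRODUCTION

When other systems act on cluster labels as soon as they are issued, revising the labels is expensive. This motivates online clustering with *zero recourse* and *irrevocable assignments*. Against an adversary, no bounded competitive ratio is possible with $k$ centers (Liberty et al., 2016).

Anonymous (2027) recently proposed a stochastic version of the problem, in which the benchmark is the expected hindsight optimum $\mu$. Two of their results frame our work:

- **Extra centers give a bounded ratio.** For exchangeable arrivals, an algorithm that is given $\mu$ has $k$-median cost $O(\mu/\epsilon^2)$ with $(1+\epsilon)k$ centers in expectation. With one extra center this gives a ratio of $O(k^2)$, and with none it gives no bound.
- **A hard cap does not.** An algorithm that never opens more than $k=2$ centers has ratio $\Omega(n^2)$, even for a known iid distribution.

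The first result counts centers in expectation, and the second counts them on every run. The first also uses only one number about the distribution. This leaves three questions.

1. **Necessity of Augmentation:** Are extra centers needed at all when centers are counted in expectation?
2. **The Cost of Irrevocability:** If the distribution is known, what is the best ratio for each amount of augmentation?
3. **The Value of Information:** Can an algorithm do better by knowing more than $\mu$, and can it learn what it needs from data?

### 1.1 Our Contributions

We answer these questions for iid arrivals with known $n$. The objective is the sum of $q$-th powers of distances, for any fixed $q\ge1$. This covers $k$-median ($q=1$) and $k$-means ($q=2$). Let $\kappa=\min\{k,1/\epsilon\}$, with $\kappa=k$ when $\epsilon=0$. In asymptotic bounds, logarithms are taken to be at least 1.

**Known Distribution.** Our main result settles the first two questions.

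**Theorem 1** (Informal, known distribution)**.** *For every $\epsilon\in[0,1]$ and every known iid input, there is an online algorithm that opens at most $(1+\epsilon)k$ centers in expectation and has expected cost $O(\log\log\kappa)\,\mu$. This ratio is optimal up to a constant factor, already on uniform metrics.*

The upper bound is Theorem 3 and the lower bound is Proposition 15. On the two-center instance behind the $\Omega(n^2)$ bound, for example, we obtain a constant ratio with two centers in expectation.

**Unknown Distribution.** Our second result addresses the third question.

**Theorem 2** (Informal, unknown distribution)**.** *For $\epsilon>0$ and an unknown iid distribution on a known finite metric, the upper bound of Theorem 1 holds with high probability after training on $\tilde O(1/\epsilon^2)$ independent input sequences. An algorithm that is given only $\mu$ and $n/2$ sample points, and opens at most $(1+\epsilon)k$ centers in expectation, has worst-case ratio $\Omega(\log\kappa)$.*

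The formal statements are Theorem 13 and Proposition 16. The $\tilde O$ hides a factor that is logarithmic in the size of the metric space and the inverse failure probability, and doubly logarithmic in $n$ and the aspect ratio.

**Discussion.** To see where the double logarithm comes from, charge a price $F$ per center. Consider a location that expects $m$ arrivals, each of which can be sent to a neighboring center at cost $F/a$.

The hindsight optimum can save a center whenever this location happens to receive few points. If it pays at least $F/\Lambda$ for the saving, we can charge our extra center to that payment and lose a factor $\Lambda$. The remaining event, that fewer than $a/\Lambda$ points arrive, has probability at most about $m^{a/\Lambda}e^{-m}$.

An online algorithm cannot foresee this event, but it can save a center on a different one. It gives up on the location if nothing has arrived there by the time only $a$ more arrivals are expected. This has probability about $e^{a-m}$, which is the larger of the two once $\Lambda\approx\log m$. Locations with $m\gg\log\kappa$ are almost never underpopulated, so $\Lambda\approx\log\log\kappa$ should suffice. Most of our work goes into carrying this out in an arbitrary metric with no loss at all in the number of centers.

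Our assumptions are stronger than those of Anonymous (2027), whose $k$-median algorithm handles exchangeable inputs and does not need $n$. Theorem 2 shows that some additional information is unavoidable for our ratio. Our hidden constants are large, and we do not treat $k$-center.

### 1.2 Related Work

**Consistent Clustering.** The closest work is Anonymous (2027), whose model and performance measure we use. For adversarial inputs, Liberty et al. (2016) open polylogarithmically more than $k$ centers. Lattanzi & Vassilvitskii (2017) and Fichtenberger et al. (2021) allow centers to change. Moseley et al. (2024) keep $k$ irrevocable labels, with a ratio exponential in $k$ against a given budget. In no-substitution clustering (Hess et al., 2021), centers are irrevocable but points are assigned in hindsight.

**Online Facility Location.** Constant ratios are known for random order (Meyerson, 2001; Kaplan et al., 2023; Huang & Jiang, 2026). Garg et al. (2008) study online network design with a known iid distribution. Huang & Jiang make their algorithm less willing to open facilities at late arrivals, and our abandonment step shares this idea. The random-order bounds lose a factor larger than 1 on the optimum's opening cost. For $\epsilon=0$ we need that factor to be exactly 1.

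**Offline Clustering.** We borrow three offline tools. Jain & Vazirani (2001) introduced the approach of preserving the Lagrange multiplier and mixing the solutions for two prices. Our radii and greedy choice of sites follow Mettu & Plaxton (2003). Counting centers in disjoint balls around separated sites is familiar from LP rounding (Charikar et al., 2002). For comparison, offline $k$-means++ seeding with $(1+\epsilon)k$ centers has worst-case ratio $\Theta(\log\kappa)$ (Makarychev et al., 2020; Kaplan & Naori, 2026).

## 2 Model and Preliminaries

Let $(\mathcal X,d)$ be a known metric space with $N$ points and aspect ratio $\Phi$. Write $B(x,s)$ for the closed ball of radius $s$ around $x$. The input $X=(X_1,\dots,X_n)$ is iid from a distribution $D$, and $n$ is known. We assume $n>k$, since otherwise every arrival can be opened. The measure $\nu=nD$ gives the expected number of arrivals in a set.

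Each $X_t$ is either added to the center set $C$ or assigned to an open center $\rho(t)$ at cost $d(X_t,\rho(t))^q$. Neither decision can be changed. Define
$$\mathrm{OPT}(X)=\min_{S\subseteq\mathcal X,\ |S|\le k}\ \sum_t d(X_t,S)^q,\qquad \mu=\mathbb E[\mathrm{OPT}(X)].$$
The optimum may use centers outside the input, which only strengthens our upper bounds. It also makes OPT monotone under adding points. An algorithm is *$(\alpha,\beta)$-competitive* if its expected cost is at most $\alpha\mu$ and $\mathbb E|C|\le\beta k$.

A nonzero measure $\widehat\nu$ is a *coarse estimate* of $\nu$ if every ball $B$ satisfies
$$\widehat\nu(B)\le\max\{1,\nu(B)\}\qquad\text{and}\qquad\nu(B)\le4\max\{1,\widehat\nu(B)\}.$$
When $D$ is known, we take $\widehat\nu=\nu$.

We use a constant $\gamma\le1/2000$, which is fixed in the proof of Lemma 4 as a function of $q$. Put
$$M=\gamma^{-q},\qquad \eta=(1/\gamma-1)^{-q}+\sup_{b\ge M}be^{-b/10},\qquad m^*=100\ln(2\kappa),\qquad\Lambda=2\ln m^*.$$
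Then $\eta\to0$ as $\gamma\to0$, and $\Lambda=O(\log\log\kappa)$. The symbol $\lesssim$ hides factors depending on $q$ but **not** on $\gamma$. Constants in $O(\cdot)$ may depend on both.

We use three standard facts.

- **(F1)** A binomial variable with mean $b$ is below $b/2$ with probability at most $e^{-b/8}$. If $m\ge200$ and the mean is at least $m-1$, it is below $m/2$ with probability at most $e^{-m/10}$ (Chernoff).
- **(F2)** A binomial variable with mean greater than 1 is at least its mean with probability greater than $1/4$ (Greenberg & Mohri, 2014).
- **(F3)** Multinomial counts are negatively associated (Dubhashi & Ranjan, 1998). Hence the number of points in a fixed set that receive at most $j$ of a given number of iid draws has variance at most its mean.

## 3 Online k-Median and k-Means Under a Known Distribution

This section proves the upper bound of Theorem 1. Proofs of the supporting lemmas are in Appendix C.

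**Theorem 3.** *Fix $q\ge1$. For every $\epsilon\in[0,1]$ there is an online algorithm which, given $D$ and $n$, is $(O(\log\log\kappa),\,1+\epsilon)$-competitive on iid inputs. It uses $\mathrm{poly}(N,n,\log\Phi)$ operations on real numbers.*

The algorithm chooses a price $F$ at random from two values and runs the following rule.

---

**Algorithm 1:** The rule at price $F$

**Data:** horizon $n$, coarse estimate $\widehat\nu$, price $F>0$

*Before the first arrival:*

1. Divide all distances by $F^{1/q}$. Let $r(x)=\min\{s>0: s^q\,\widehat\nu(B(x,s))\ge1\}$.
2. Start with $Z=\emptyset$. Scan the points with $r(x)\le\gamma$ by nondecreasing $r(x)$, adding $x$ to $Z$ if $d(x,Z)>10r(x)$. Members of $Z$ are *sites*. For a site $z$, let $r_z=r(z)$, let $z^+$ be a nearest other site, and let $\Delta_z=d(z,z^+)$, or $\infty$ if there is none.
3. Draw $\xi$ uniformly from $[0,1]$. Set $\theta=(11-\xi^{1/q})\gamma$ and $A=\{x:d(x,Z)\le\theta\}$. Partition $A$ into *cells* $V_z$ by nearest site, with a fixed tie-breaking rule. Let
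$$Q_z=B(z,r_z),\qquad R_z=B(z,2r_z),\qquad L_z=V_z\cap B(z,r_z/\gamma).$$
4. If $\Delta_z\le9\gamma$, set $a_z=\Delta_z^{-q}$ and $\ell_z=\lceil na_z/\widehat\nu(R_z)\rceil$.

*For $t=1,\dots,n$:*

5. If $X_t\notin A$, open it unless an earlier arrival outside $A$ lies within distance $\gamma$.
6. If $X_t\in V_z$, open it unless $z$ has been abandoned or an earlier arrival lies in $L_z$.
7. If $X_t$ is not opened, assign it to the nearest open center.
8. *Abandon* each site $z$ for which $\Delta_z\le9\gamma$, $t=n-\ell_z$, nothing has arrived in $V_z$, and one of the first $\lceil n/2\rceil$ arrivals lies in $Q_{z^+}$.

---

The cells cover the dense part of the space, and each normally receives one center. Step 5 handles the sparse part. Step 8 recovers the centers that hindsight saves on underpopulated cells. The proofs of Lemmas 6 and 7 show that a center is always available in Step 7.

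Let $K(F)$ be the expected number of centers opened by Algorithm 1, and let $\mathrm{Cost}(F)$ be its expected cost in the original metric. Theorem 3 follows from one inequality.

**Lemma 4.** *There are constants $C_1,C_2$, depending only on $q$, such that for every coarse estimate, every $F>0$ and every $\epsilon\in[0,1]$,*
$$\mathrm{Cost}(F)\le C_1\Big(C_2\Lambda\mu+F\big((1+\epsilon)k-K(F)\big)\Big).$$

*Proof of Theorem 3.* Suppose $F$ is so small that all nonzero rescaled distances exceed 1. Then the rule opens the first copy of each point and has cost zero.

Suppose instead that the rescaled diameter is at most $\gamma n^{-1/q}$. Since $r(x)\ge n^{-1/q}$, there is at most one site. If there is one, then $L_z=\mathcal X$. If there is none, Step 5 opens only $X_1$. In both cases $K(F)=1$.

Hence there are prices $F_i=2^iF_0$, for $0\le i\le J=O(\log(n\Phi))$, with $\mathrm{Cost}(F_0)=0$ and $K(F_J)=1$. Write $K_i=K(F_i)$ and $k'=(1+\epsilon)k$. If $K_0\le k'$, use $F_0$. Otherwise choose $i$ with $K_i>k'\ge K_{i+1}$, and $w\in[0,1]$ with $(1-w)K_i+wK_{i+1}=k'$. Use $F_{i+1}$ with probability $w$, and $F_i$ otherwise. The expected number of centers is $k'$.

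Lemma 4 at $F_i$ gives $\mathrm{Cost}(F_i)\le C_1C_2\Lambda\mu$. Since costs are nonnegative, it also gives $F_i(K_i-k')\le C_2\Lambda\mu$. Therefore
$$wF_{i+1}(k'-K_{i+1})=2(1-w)F_i(K_i-k')\le2C_2\Lambda\mu.$$
Applying Lemma 4 at $F_{i+1}$ now bounds the cost of the mixture by $3C_1C_2\Lambda\mu$. The end of Appendix C shows how to compute the $K_i$. □

### 3.1 Establishing Lemma 4

By rescaling, assume $F=1$. Unless stated otherwise, we condition on $\theta$. Define
$$b_z=\nu(Q_z),\qquad m_z=\nu(R_z),\qquad u_z=\min\{\Delta_z/3,\,3\gamma\},\qquad U_z=B(z,u_z).$$
None of these depends on $\theta$. Let $\pi_z$ be the probability that $z$ is abandoned. We measure the spread of a cell by
$$W_z=\sum_{x\in V_z}\nu(x)f_z(x),\qquad\text{where}\quad f_z(x)=\frac1{b_z}\sum_{y\in Q_z}\nu(y)\,d(x,y)^q.$$

**Lemma 5.** *Every site satisfies $\Delta_z>10\max\{r_z,r_{z^+}\}$, $u_z\ge3r_z$, $Q_z\subseteq R_z\subseteq U_z\subseteq V_z$, and $m_z\ge b_z\ge r_z^{-q}\ge M$. Moreover:*

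*(a) If $x\in V_z$, then $d(x,z)\le11r(x)$, $\ r_z/2\le r(x)\le12\gamma$, and $\nu(B(x,r(x)/2))\le4\cdot2^qr(x)^{-q}$.*

*(b) If $x\notin A$, then $\nu(B(x,\gamma))\le4M$.*

*(c) If $s>1$, then $\nu(V_z\setminus B(z,sr_z))\le b_zW_z/(s-1)^q$.*

*(d) If $\Delta_z\le9\gamma$, then $a_z\le\ell_zm_z/n\le5a_z$ and $n-\ell_z\ge\lceil n/2\rceil$.*

We first bound what the algorithm spends. For $X_t\notin A$, let $h_t$ be its distance to the nearest earlier arrival outside $A$, or $\infty$ if there is none. Put
$$T(X)=\sum_{t:\,X_t\notin A}\min\{1,Mh_t^q\}.$$

**Lemma 6.** *Let $K_{\rm out}$ and $\mathrm{Cost}_{\rm out}$ be the expected number of centers and the expected cost due to arrivals outside $A$. Then $K_{\rm out}+c\,\mathrm{Cost}_{\rm out}\le\mathbb E[T(X)]$, where $c=c(q,\gamma)>0$.*

**Lemma 7.** *Arrivals in $V_z$ have expected cost $O(W_z+\pi_z)$. The expected number of centers among them is at most $\Pr[X\text{ meets }R_z]-\pi_z/2+\eta W_z$.*

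A direct comparison with $\mathrm{OPT}(X)$ would leave a small additive error in the number of centers, because even a very dense cell is occasionally underpopulated. We cannot afford this when $\epsilon=0$. We therefore compare with an auxiliary input $Y$ in which such cells are always well populated.

If $\mu\le k$, call a site *heavy* when $m_z\ge100\ln(2k)$. If $\mu>k$, no site is heavy. Let $\mathcal X_0$ be the complement of the heavy sites' balls $R_z$, and let $\lambda=\nu(\mathcal X_0)$. Independently of $\theta$, form $Y$ from:

- $\lceil m_z/2\rceil$ independent draws from $D$ conditioned on $R_z$, for each heavy $z$;
- $n_0$ independent draws from $D$ conditioned on $\mathcal X_0$, where $n_0\in\{\lfloor\lambda\rfloor,\lceil\lambda\rceil\}$ is random with mean $\lambda$.

**Lemma 8.** *We have $|Z|\le2k+4\mu$ and $\mathbb E[\mathrm{OPT}(Y)]\le8\mu$. Also $\mathbb E[T(X)]\le\mathbb E[T(Y)]$, and $\Pr[X\text{ meets }R_z]\le\Pr[Y\text{ meets }R_z]$ for every site $z$.*

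Fix an optimal center set $S$ for $Y$, together with its clusters, as a function of the multiset $Y$ alone. Discard centers with empty clusters, and write $d^*(y)=d(y,S)$.

**Definition 9.** *A site $z$ is* occupied *if $S$ meets $U_z$. A center of $S$ is* solitary *if it is the only center in some $U_z$. A center is* surplus *if it is not solitary and its cluster meets $A$. Let $\sigma$ be the expected number of surplus centers, over both $Y$ and $\theta$.*

The next two lemmas say that surplus centers give us room in the budget of $k$ centers, and that the cells can have large spread only if $\mu$ or the surplus is large. In both, expectations include $\theta$.

**Lemma 10.** $\ \mathbb E[T(Y)]+\sum_z\Pr[z\text{ occupied}]+2^{-q}\sigma\le k+O(\mu)$.

**Lemma 11.** $\ \mathbb E\big[\sum_zW_z\big]\le C_0(\mu+\sigma)$, *where $C_0$ depends on $q$ but not on $\gamma$.*

The last lemma accounts for sites that receive points but are not occupied. It is the only source of the factor $\Lambda$.

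**Lemma 12.** *For every $\theta$,*
$$\sum_z\Pr[Y\text{ meets }R_z]\le\sum_z\Big(\Pr[z\text{ occupied}]+\frac{\pi_z}4+\eta W_z\Big)+\epsilon k+O(\Lambda\mu).$$

*Proof of Lemma 4.* Let $W=\sum_zW_z$, $\pi=\sum_z\pi_z$ and $\mathrm{Cost}_{\rm out}$ now denote averages over $\theta$. Lemmas 6, 7, 8 and 12 give
$$K(1)\le\mathbb E[T(Y)]+\sum_z\Pr[z\text{ occupied}]+\epsilon k+O(\Lambda\mu)+2\eta W-\frac\pi4-c\,\mathrm{Cost}_{\rm out}.$$
By Lemmas 10 and 11, the first two terms sum to at most $k+O(\mu)-2^{-q}W/C_0$. Since $C_0$ does not depend on $\gamma$, we may fix $\gamma$ so that $\eta\le2^{-q}/(4C_0)$. Then
$$\frac{2^{-q}}{2C_0}W+\frac\pi4+c\,\mathrm{Cost}_{\rm out}\le(1+\epsilon)k-K(1)+O(\Lambda\mu).$$
By Lemma 7, $\mathrm{Cost}(1)=\mathrm{Cost}_{\rm out}+O(W+\pi)$, which is at most a constant times the left side. □

## 4 Online k-Median and k-Means From Samples

Algorithm 1 needs only a coarse estimate of $\nu$, and choosing the price needs only the numbers $K(F_i)$. Both can be learned, so $\mu$ never has to be estimated.

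**Theorem 13.** *Fix $q\ge1$, and let $\epsilon\in(0,1]$ and $\delta\in(0,1/2)$. Suppose $D$ is unknown, but we are given*
$$O\left(\frac1{\epsilon^2}\log\frac{N\log(n\Phi)}{\delta}\right)$$
*independent sequences from $D^n$. From them we can construct an online algorithm that, with probability at least $1-\delta$ over these sequences, is $(O(\log\log\kappa),\,1+\epsilon)$-competitive for $D^n$.*

*Proof.* **The coarse estimate.** Take $s=O(\log(N/\delta))$ sequences, and let $\widehat\nu$ be their counting measure divided by $2s$. By Chernoff bounds, a given ball violates the definition of a coarse estimate with probability at most $2e^{-s/3}$. There are at most $N^2$ balls, so $\widehat\nu$ is a coarse estimate with probability at least $1-\delta/2$. Fix such a $\widehat\nu$.

**A second moment bound.** Fix $F$ and $\theta$, and let $\bar K$ be the resulting expected number of centers. Let $U$ be the number of centers opened when Step 8 is omitted, so that $|C|\le U$.

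Without Step 8, an arrival is opened exactly when no earlier arrival lies in a set determined by its location. Deleting a prefix of the input therefore preserves every later opening. This has two consequences.

- Given any prefix, the expected number of later openings is at most $\mathbb EU$. Since $U\ge1$, we get $\mathbb EU^2\le\mathbb EU+2(\mathbb EU)^2\le3(\mathbb EU)^2$.
- $\mathbb EU$ is at most twice the expected number of openings in the first $\lceil n/2\rceil$ steps. By Lemma 5(d), Step 8 does not affect those steps, so $\mathbb EU\le2\bar K$.

Hence $\mathbb E|C|^2\le12\bar K^2$.

**Choosing the price.** Each of the $J+1$ prices gives at most $N+1$ possible sets $A$, with known probabilities. Simulate each of these deterministic rules on the remaining sequences. By the second moment bound, median-of-means estimates all their expected center counts within a factor $1\pm\epsilon/8$, with probability at least $1-\delta/2$. Averaging over $A$ and dividing by $1+\epsilon/8$ gives numbers $\widetilde K_i$ with
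$$(1-\epsilon/4)K_i\le\widetilde K_i\le K_i.$$

Because $\widetilde K_i\le K_i$, Lemma 4 remains true with $\widetilde K_i$ in place of $K_i$. Repeat the proof of Theorem 3 with these numbers and with $\epsilon/2$ in place of $\epsilon$. The cost is $O(\log\log\kappa)\mu$, and the expected number of centers is at most $(1+\epsilon/2)k/(1-\epsilon/4)\le(1+\epsilon)k$. □

Appendix A lists open problems, and Appendix B proves the lower bounds.

## A Conclusion and Future Work

For a known iid input, with centers counted in expectation, irrevocability costs a factor $\Theta(\log\log\kappa)$. Three questions remain. Can $k$-center be solved within a constant factor with $k$ centers in expectation? Can a constant number of past sequences replace those in Theorem 13? What is the optimal ratio when arrivals are independent but not identically distributed?

## B Lower Bounds

Both constructions use a uniform metric, in which distinct points are at distance 1. They therefore apply to every $q$, and also when the optimum must choose its centers from the input. The algorithms may be randomized.

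**Lemma 14.** *In a uniform metric, let $c_x$ be an online algorithm's expected cost on arrivals at $x$. For an integer $\ell\le n$ with $b=\ell D(x)>0$,*
$$\Pr[x\text{ is never opened}]\le(1-D(x))^{n-\ell}+10c_x/b.$$

*Proof.* The first term is the probability that $x$ is absent from the first $n-\ell$ steps. Let $E$ be the event that $x$ appears in those steps but is not opened during them. On $E$ the algorithm pays at least 1 at $x$, so $\Pr[E]\le c_x$.

The last $\ell$ arrivals are independent of $E$. By (F1), the probability that $E$ holds and fewer than $b/2$ of them equal $x$ is at most $c_xe^{-b/8}\le8c_x/b$. If at least $b/2$ of them equal $x$ and $x$ is never opened, the algorithm pays at least $b/2$ at $x$. This has probability at most $2c_x/b$. □

**Proposition 15.** *For all $k$ and $\epsilon$ with $\kappa$ sufficiently large, there is an iid instance on which every online algorithm with $\mathbb E|C|\le(1+\epsilon)k$ has expected cost $\Omega(\log\log\kappa)\,\mu$, even if it knows $D$ and $n$.*

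*Proof.* Let $m=\lfloor\frac12\ln\kappa\rfloor$ and $h=\lfloor kme^{-m}/4\rfloor$. Let $D$ be uniform on $N=k+h$ points, and let $n=mN$. We have $ke^{-m}\ge\sqrt\kappa$ and $\epsilon k\le k/\kappa\le ke^{-m}$. For large $\kappa$ this gives $2m\le h\le k$ and $\epsilon k\le h/4$.

**Offline cost.** OPT is the sum of the $h$ smallest arrival counts, so it never exceeds $hm$. A given point arrives exactly once with probability $m(1-1/N)^{n-1}\ge me^{-m}/2$. The number of points that arrive at most once therefore has mean at least $2h$. By (F3) and Chebyshev's inequality, it is below $h$ with probability at most $2/h$. Thus $\mu\le h+2m\le2h$.

**Online cost.** In expectation, at least $N-(1+\epsilon)k\ge3h/4$ points are never opened. Apply Lemma 14 with $b=\lfloor\frac12\ln m\rfloor$ and $\ell=bN$, and sum over all points:
$$\frac{3h}4\le Ne^{b-m}+\frac{10}b\,\mathbb E[\mathrm{Cost}].$$
For large $\kappa$ we have $Ne^{b-m}\le2k\sqrt m\,e^{-m}\le h/4$. Hence $\mathbb E[\mathrm{Cost}]\ge bh/20\ge b\mu/40$. □

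The next construction hides isolated points among the first arrivals of clusters of logarithmic size. Derakhshan et al. (2026) use a similar device for correlation clustering.

**Proposition 16.** *For all $k$ and $\epsilon$ with $\kappa$ sufficiently large, there are $n$ and $D$ with the following property. Suppose an algorithm is given $n/2$ independent sample points and knows $D$ up to a relabeling of $\mathcal X$, so that in particular it knows $\mu$. If $\mathbb E|C|\le(1+\epsilon)k$ for every relabeling, then for some relabeling its expected cost is $\Omega(\log\kappa)\,\mu$. Expectations include the sample.*

*Proof.* Let $m=8\lfloor(\ln\kappa)/16\rfloor$, $h=8\lceil ke^{-3m/4}/8\rceil$ and $n=km+h$. There are $k$ *regular* points, each of probability $m/n$, and $n^3$ *noise* points that share probability $h/n$ equally. Opening the regular points shows that $\mu\le h$. Choose the relabeling uniformly at random, and let $\Gamma$ be the expected cost. All asymptotics are as $\kappa\to\infty$.

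By Lemma 14 with $\ell=n/8$, the expected number of regular points never opened is at most $ke^{-7m/8}+80\Gamma/m$. Both $ke^{-7m/8}$ and $\epsilon k$ are $o(h)$. So the expected number of opened noise points is at most $o(h)+80\Gamma/m$.

Call a step $t\le n/8$ *ambiguous* if at least $h$ regular points have appeared neither in the sample nor earlier in the input. After $5n/8$ draws, the number of unseen regular points has mean $(1-o(1))ke^{-5m/8}=\omega(h)$. By (F3), all steps $t\le n/8$ are ambiguous with probability $1-o(1)$. Hence, in expectation, $(1-o(1))h/8$ previously unseen noise points arrive at ambiguous steps.

Condition on the history before an ambiguous step, including the types of the points seen so far. The label of a previously unseen arrival is uniform over the unseen labels, whatever its type. The algorithm therefore declines to open it with the same probability for both types. An unseen regular arrival is at least $m$ times as likely as an unseen noise arrival, and declining it costs 1. So at most $\Gamma/m$ of these noise arrivals are declined in expectation.

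Every such noise arrival is opened or declined. Thus $(1-o(1))h/8\le o(h)+81\Gamma/m$, and $\Gamma=\Omega(mh)$. □

## C Missing Proofs from Section 3

*Proof of Lemma 5.* The function $r$ is 1-Lipschitz, since $B(x,s)\subseteq B(y,s+d(x,y))$. The definition of a coarse estimate gives
$$\nu(B(x,r(x)))\ge r(x)^{-q}\ \text{ if }r(x)<1,\qquad\nu(B(x,s))\le4s^{-q}\ \text{ if }s<r(x)\text{ and }s\le1.\tag{1}$$
By Step 2, distinct sites satisfy $d(z,z')>10\max\{r_z,r_{z'}\}$. Together with (1), $r_z\le\gamma$ and $\theta\ge10\gamma$, this gives the opening claims. Step 2 also ensures that each $x$ with $r(x)\le\gamma$ has a site $z'$ with $r_{z'}\le r(x)$ and $d(x,z')\le10r(x)$. In particular, every such $x$ lies in $A$. So (b) follows from (1).

(a) If $r(x)>\gamma$, then $d(x,z)\le11\gamma\le11r(x)$ and $r_z\le r(x)$. Otherwise take $z'$ as above, so that $d(x,z)\le d(x,z')\le10r(x)$. Either $z'=z$, or $10r_z<d(z,z')\le20r(x)$. In both cases $r(x)\ge r_z/2$. Finally, $r(x)\le r_z+\theta\le12\gamma$, and the bound on the ball follows from (1).

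(c) If $d(x,z)>sr_z$, then $f_z(x)\ge(s-1)^qr_z^q\ge(s-1)^q/b_z$.

(d) We have $\widehat\nu(R_z)\ge r_z^{-q}\ge10a_z>1$, and hence $\widehat\nu(R_z)\le m_z\le4\widehat\nu(R_z)$. Thus $a_z\le\ell_zm_z/n\le4a_z+1\le5a_z$. The last claim follows from $\ell_z\le n/10+1$ and $n\ge M$. □

*Proof of Lemma 6.* By Step 5,
$$\mathbb E[T(X)]=K_{\rm out}+M\,\mathbb E\sum_{t:\,h_t\le\gamma}h_t^q.$$
Give each unopened arrival outside $A$ a parent, namely its nearest earlier arrival outside $A$. Following parents leads to an open center. If the edges on this path have lengths $g_0,g_1,\dots$, the arrival pays at most
$$\Big(\sum_ig_i\Big)^q\le\Big(\max_i2^{i+1}g_i\Big)^q\le\sum_i2^{(i+1)q}g_i^q.$$

Condition on $X_1,\dots,X_t$. A descendant of $X_t$ at depth $i$ determines $i$ later arrivals outside $A$, each within $\gamma$ of the one before. By Lemma 5(b), the expected number of such descendants is at most $\binom ni(4M/n)^i\le(4M)^i/i!$. Summing over $i$ and $t$ gives
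$$\mathrm{Cost}_{\rm out}\le2^q\exp(2^{q+2}M)\ \mathbb E\sum_{t:\,h_t\le\gamma}h_t^q.\qquad\square$$

*Proof of Lemma 7.* **Centers.** A center in $V_z$ is either the first arrival in $L_z$, or an arrival in $V_z\setminus L_z$ that precedes all arrivals in $Q_z$. By Lemma 5(c), the expected number of the second kind is at most
$$\sum_tD(V_z\setminus L_z)(1-D(Q_z))^{t-1}\le\frac{\nu(V_z\setminus L_z)}{b_z}\le(1/\gamma-1)^{-q}W_z.$$

A center of the first kind exists only if $X$ meets $V_z$ and $z$ is never abandoned. The last $\ell_z$ arrivals are independent of abandonment. By Lemma 5(d), they meet $V_z$ with probability at least $1-e^{-a_z}\ge1/2$. So the first kind has expectation at most $\Pr[X\text{ meets }V_z]-\pi_z/2$. Finally, Lemma 5(c) gives
$$\Pr[X\text{ meets }V_z\text{ but not }R_z]\le\nu(V_z\setminus R_z)(1-b_z/n)^{n-1}\le b_ze^{-b_z/2}W_z.$$
These bounds and the definition of $\eta$ prove the claim about centers.

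**Cost without abandonment.** If $z$ is not abandoned, an unopened $X_t\in V_z$ can use the first arrival $w$ in $L_z$, which is earlier and open. Given that $w$ arrives before step $t$, it is independent of $X_t$ and has law $D$ conditioned on $L_z$. These assignments therefore cost at most $\sum_{x\in V_z}\nu(x)\,\mathbb E_w\,d(x,w)^q$ in expectation.

For $x\in L_z$, we have $\mathbb E_w\,d(x,w)^q\lesssim f_z(x)+\mathbb E_wf_z(w)$, and $\nu(L_z)\,\mathbb E_wf_z(w)\le W_z$. For $x\in V_z\setminus L_z$, we have $d(x,w)\le2d(x,z)\le4d(x,y)$ for all $y\in Q_z$. The sum is thus $O(W_z)$.

**Cost after abandonment.** Suppose $z$ is abandoned. Then $Q_{z^+}$ received an arrival before any site could be abandoned, so $L_{z^+}$ contains an open center. This center is within $(1+1/\gamma)\Delta_z$ of $z$. An arrival at $x\in V_z$ therefore pays $O(f_z(x)+1/a_z)$. By Lemma 5(d), the expected total is
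$$\pi_z\frac{\ell_z}n\cdot O\Big(W_z+\frac{\nu(V_z)}{a_z}\Big)=O\Big(W_z+\pi_z\frac{\nu(V_z)}{m_z}\Big).$$
Lemma 5(c) gives $\nu(V_z)/m_z\le1+W_z$, so this is $O(W_z+\pi_z)$. □

*Proof of Lemma 8.* **Number of sites.** Each $Q_z$ receives at least $b_z/2$ arrivals with probability at least $1/2$. If it does, and $R_z$ contains no optimal center for $X$, these arrivals pay at least $b_zr_z^q/2\ge1/2$ in the optimum. The balls $R_z$ are disjoint, so at most $k+2\,\mathrm{OPT}(X)$ sites receive this many arrivals. Taking expectations gives $|Z|/2\le k+2\mu$.

**Cost of $Y$.** Let $G$ be the event that $R_z$ receives at least $m_z/2$ arrivals for every heavy $z$. There are at most $6k$ heavy sites. By (F1), $G$ fails with probability at most $6k(2k)^{-10}\le1/8$, even if one fixed arrival is ignored.

Let $N_0$ be the number of arrivals in $\mathcal X_0$. Condition on the part, $\mathcal X_0$ or a heavy ball, that contains each arrival. The arrivals are then independent, with the corresponding conditional laws. If $G$ holds and $N_0\ge j$, then $X$ contains a submultiset distributed as $Y$ given $n_0=j$. Since OPT is monotone,
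$$\Pr[G,\ N_0\ge j]\cdot\mathbb E[\mathrm{OPT}(Y)\mid n_0=j]\le\mu.\tag{2}$$

If $\lambda>1$, (F2) gives $\Pr[G,\ N_0\ge\lceil\lambda\rceil]\ge1/8$, and (2) gives $\mathbb E[\mathrm{OPT}(Y)]\le8\mu$.

If $\lambda\le1$, a union bound over the arrival that lies in $\mathcal X_0$ gives $\Pr[\neg G,\ N_0\ge1]\le\lambda/8$. Hence
$$\Pr[G,\ N_0\ge1]\ge1-e^{-\lambda}-\lambda/8\ge\lambda/2.$$
Since $\Pr[n_0=1]=\lambda$ and $\Pr[G]\ge1/2$, inequality (2) shows that each value of $n_0$ contributes at most $2\mu$.

**Comparing $X$ and $Y$.** Let $g(j)$ be the expectation of $T$ on $j$ independent draws from $D$ conditioned on $\mathcal X_0$. The increments of $g$ are nonincreasing, because additional earlier points can only decrease $h_t$. The complement of $A$ lies in $\mathcal X_0$. Jensen's inequality for the piecewise linear extension of $g$ therefore gives
$$\mathbb E[T(X)]=\mathbb E[g(N_0)]\le g(\lambda)=\mathbb E[g(n_0)]=\mathbb E[T(Y)].$$
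If $z$ is not heavy, the same argument applies to the concave function $1-(1-m_z/\lambda)^j$. If $z$ is heavy, $Y$ always meets $R_z$. □

*Proof of Lemma 10.* Fix the multiset $Y$, and let $\mathrm{cost}(s)$ be the cost of the cluster of $s\in S$. Let $S_{\rm in}$ be the set of centers whose cluster lies entirely in $A$, and let $S_U=S\cap\bigcup_zU_z$.

For fixed $\theta$, consider the points of one cluster that lie outside $A$. The first of them, $y_0$, is uniform among them and contributes at most 1 to $T(Y)$. Any other such point $y$ contributes at most $2^qM(d^*(y)^q+d^*(y_0)^q)$. Averaging over the order of $Y$ gives
$$\mathbb E[T(Y)]\le|S\setminus S_{\rm in}|+O(\mathrm{OPT}(Y)).$$
A center in $S_U\setminus S_{\rm in}$ is within $3\gamma$ of $Z$ and serves a point farther than $10\gamma$ from $Z$. Its cluster costs at least $1/M$. Thus
$$\mathbb E[T(Y)]\le|S\setminus(S_U\cup S_{\rm in})|+O(\mathrm{OPT}(Y)).\tag{3}$$

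The balls $U_z$ are disjoint, and $1+j/2\le j$ for $j\ge2$. Hence
$$\#\{\text{occupied sites}\}+\tfrac12\#\{\text{surplus centers in }S_U\}\le|S_U|.\tag{4}$$

We now use the law of $\theta$. It gives $\Pr_\theta[x\in A]=\varphi(x)^q$, where $\varphi(x)$ is $11-d(x,Z)/\gamma$ truncated to $[0,1]$. These events are nested. So the cluster of $s$ meets $A$ with probability $(\max\varphi)^q$ and lies in $A$ with probability $(\min\varphi)^q$, where the extrema are over the cluster. Since $\max\varphi\le\min\varphi+2\,\mathrm{cost}(s)^{1/q}/\gamma$,
$$2^{-q}\Pr_\theta[\text{the cluster of }s\text{ meets }A]\le\Pr_\theta[s\in S_{\rm in}]+2^qM\,\mathrm{cost}(s).$$
Summing over $s\notin S_U$ gives
$$2^{-q}\,\mathbb E_\theta\,\#\{\text{surplus centers outside }S_U\}\le\mathbb E_\theta|S_{\rm in}\setminus S_U|+O(\mathrm{OPT}(Y)).\tag{5}$$

The sets on the right sides of (3), (4) and (5) partition $S$. Add the three bounds, take expectations, and use $|S|\le k$ and Lemma 8. □

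*Proof of Lemma 11.* Fix $\theta$. Call a point $Y_i\in V_z$ *typical* if both of the following hold:

- $B(Y_i,r(Y_i)/2)$ contains at most $28\cdot2^qr(Y_i)^{-q}$ points of $Y$;
- $Q_z$ contains at most $8b_z$ points of $Y$.

For a typical point, put
$$w_i=\frac1{b_z}\sum_{j:\,Y_j\in Q_z}d(Y_i,Y_j)^q.$$

**From $W_z$ to typical points.** Let $x\in V_z$ and $y\in Q_z$. The expected number of pairs $i\ne j$ with $(Y_i,Y_j)=(x,y)$ is at least $\nu(x)\nu(y)/8$. Indeed, its ratio to $\nu(x)\nu(y)$ is:

- at least $1/4$, if $x$ and $y$ lie in different parts;
- at least $(m_z/2)(m_z/2-1)/m_z^2\ge1/8$, if they lie in the same heavy ball;
- $\mathbb E[n_0(n_0-1)]/\lambda^2\ge1-1/\lambda\ge1/2$, if both lie in $\mathcal X_0$, because then $\lambda\ge m_z$.

Given $n_0$ and $(Y_i,Y_j)=(x,y)$, any set $B$ contains at most $\nu(B)+3$ points of $Y$ in expectation. By Lemma 5(a) and Markov's inequality, each of the two conditions above then fails with probability at most $1/4$. Therefore
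$$\sum_zW_z\le16\ \mathbb E\sum_{i\text{ typical}}w_i.\tag{6}$$

**Charging typical points.** Fix $Y$. For typical $Y_i\in V_z$ and $Y_j\in Q_z$, Lemma 5(a) gives
$$d(Y_i,Y_j)\le13r(Y_i),\qquad\text{and hence}\qquad w_i\lesssim r(Y_i)^q.\tag{7}$$
So the typical points with $d^*(Y_i)\ge r(Y_i)/10$ contribute $\lesssim\mathrm{OPT}(Y)$ in total.

Let $I_s$ index the remaining typical points in the cluster of $s$, and suppose $I_s\ne\emptyset$. Choose the one with the largest radius, say $\bar r$. All the others are within $\bar r/5$ of it. Since it is typical, $|I_s|\lesssim\bar r^{-q}$, and thus
$$\sum_{i\in I_s}r(Y_i)^q\lesssim1.\tag{8}$$
If $s$ is not solitary, then it is surplus, and by (7) and (8) the set $I_s$ contributes $\lesssim1$.

Suppose now that $s$ is the only center in $U_z$, and let $i\in I_s$. Since $r$ is 1-Lipschitz, $r(Y_i)\le r_z+u_z+r(Y_i)/10$, which gives $r(Y_i)\le1.5u_z$. Then $d(Y_i,z)\le1.15u_z<\Delta_z/2$, so $Y_i\in V_z$. We claim that every $Y_j\in Q_z$ satisfies
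$$d(Y_i,Y_j)\lesssim d^*(Y_i)+\frac{r(Y_i)}{r_z}\,d^*(Y_j).$$
If $s$ serves $Y_j$, this follows from the triangle inequality and $r(Y_i)\ge r_z/2$. Otherwise the center of $Y_j$ lies outside $U_z$, so $d^*(Y_j)\ge2r_z$, and the claim follows from (7).

Raise the claim to the power $q$ and sum over $i$ and $j$. Using the second condition of typicality, (8), and $b_zr_z^q\ge1$, we obtain
$$\sum_{i\in I_s}w_i\lesssim\sum_{i\in I_s}d^*(Y_i)^q+\sum_{j:\,Y_j\in Q_z}d^*(Y_j)^q.$$
Distinct solitary centers belong to distinct sites, so together they contribute $\lesssim\mathrm{OPT}(Y)$.

Altogether, $\sum_iw_i\lesssim\mathrm{OPT}(Y)+\#\{\text{surplus centers}\}$. Substitute this into (6), average over $\theta$, and apply Lemma 8. No constant in this proof depends on $\gamma$. □

*Proof of Lemma 12.* Let $n_z$ be the number of points of $Y$ in $R_z$, and let $\mu_z$ be their expected cost under $S$. By Lemma 8, $\sum_z\mu_z\le8\mu$. If $z$ is not occupied, each of these points pays at least $(u_z-2r_z)^q\ge(u_z/3)^q$. Markov's inequality therefore gives, for every $j>0$,
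$$\Pr[n_z\ge1]\le\Pr[z\text{ occupied}]+\frac{\mu_z}{j\,(u_z/3)^q}+\Pr[1\le n_z<j].\tag{9}$$
If $z$ is not heavy, then given $n_0$ the variable $n_z$ is binomial with mean $n_0m_z/\lambda\ge m_z-1$. We choose $j$ in one of three ways.

**Case 1: $\nu(V_z\setminus R_z)\ge1$ or $m_z\ge m^*$.** Take $j=m_z/2$. Since $u_z/3\ge r_z$, the middle term of (9) is at most $2\mu_z$. The last term is zero if $z$ is heavy, and at most $e^{-m_z/10}$ otherwise.

If $\nu(V_z\setminus R_z)\ge1$, Lemma 5(c) gives $W_z\ge1/m_z$, so the last term is at most $\eta W_z$. For the non-heavy sites with $m_z\ge m^*$, we bound the sum of the last terms as follows.

- If $\mu>k$, the sum is at most $|Z|\le6\mu$.
- If $\mu\le k$ and $\kappa=k$, there are no such sites.
- If $\mu\le k$ and $\kappa=1/\epsilon$, the sum is at most $6k(\epsilon/2)^{10}\le\epsilon k$.

**Case 2: Case 1 fails and $\Delta_z>9\gamma$.** Take $j=1$. The last term of (9) vanishes. Since $u_z=3\gamma$, the middle term is $M\mu_z$.

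**Case 3: Case 1 fails and $\Delta_z\le9\gamma$.** Write $m=m_z$ and $a=a_z$, and take $j=a/\Lambda$. Since $u_z=\Delta_z/3$, the middle term of (9) is $9^q\Lambda\mu_z$. As $m<m^*$, the site is not heavy and $m^j\le e^{a/2}$. Hence
$$\Pr[n_z<j]\le m^j\,\mathbb E[m^{-n_z}]\le e^{a/2}\,e^{-(1-1/m)(m-1)}\le e^{a/2-m+2}.\tag{10}$$

We compare this with $\pi_z$. Let $p=D(V_z)$, so that $m\le np\le m+1$. Since $2000\le m<m^*$,
$$n>\kappa>\tfrac12e^{m/100}\ge(m+1)^2.$$
Thus $p\le1/2$ and $np^2\le1$. Lemma 5(d) gives $\ell_zp\ge a$. So the first $n-\ell_z$ arrivals miss $V_z$ with probability
$$(1-p)^{n-\ell_z}\ge e^{-(n-\ell_z)p-np^2}\ge e^{a-m-2}.$$
Given this event, the first $\lceil n/2\rceil$ arrivals are independent, and each lies in $Q_{z^+}$ with probability at least $M/n$. So at least one of them does with probability at least $1/2$, and $\pi_z\ge\frac12e^{a-m-2}$. Since $a\ge1/(9\gamma)>200$, the right side of (10) is at most $2e^{4-a/2}\pi_z\le\pi_z/4$.

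Summing (9) over all sites proves the lemma. □

*Computing $K(F)$.* For each price there are at most $N+1$ possible sets $A$, and their probabilities follow from the law of $\theta$. Given $A$, the probability that $X_t$ is opened is
$$\sum_{x\notin A}D(x)\big(1-D(B(x,\gamma)\setminus A)\big)^{t-1}+\sum_zD(V_z)\Big[(1-D(L_z))^{t-1}-\mathbf 1\{t>n-\ell_z\}\,\pi_z\,(1-D(L_z))^{t-1-n+\ell_z}\Big].$$
The subtracted term appears only for sites with $\Delta_z\le9\gamma$. For these sites,
$$\pi_z=(1-D(V_z))^{n-\ell_z}-\big(1-D(V_z\cup Q_{z^+})\big)^{\lceil n/2\rceil}(1-D(V_z))^{\lfloor n/2\rfloor-\ell_z}.$$
Summing over $t$ and averaging over $A$ gives $K(F)$ in $\mathrm{poly}(N,n)$ operations.
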